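\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\C}{\mathcal}
\newcommand{\bC}{\mathbf C}
\newcommand{\cc}{\mathsf c}
\newcommand{\ol}{\overline}
\newcommand{\di}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{\underline{Step #1:} #2}\par\noindent}
\allowdisplaybreaks
\title{Approximate boundary controllability of irreversible damage processes in weakly viscous media in 2D and 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which damage patterns can be produced inside a solid by forces on its surface. The model is the dynamic Kelvin--Voigt phase-field system of Farshbaf-Shaker and Heinemann, with the exact irreversibility constraint, in two or three dimensions. The domain and the constitutive laws are smooth, the fastest wave speed is simple (as in every isotropic material), and the control acts on the whole boundary. Given a smooth non-increasing path of strictly stable damage profiles starting at the initial state, we show that for every fixed viscosity below a path-dependent threshold the path can be traced in any sufficiently long time $T$. The error is at most $T^{-1/5}$ in the maximum norm, and the forces are bounded independently of $T$. For an initially sound material with an elastic threshold, a profile can be approximately reached and held as the viscosity tends to zero if and only if it is stable. This includes patterns completely enclosed by sound material. Small viscosity is necessary: for each fixed viscosity some smooth strictly stable profile cannot be approached uniformly, whatever the time and the force.
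\end{abstract}

\noindent{\it AMS Subject classifications:} 35Q74, 35R35, 74A45, 74D10, 93B03, 93B05.\\[1mm]
{\it Keywords:} controllability, damage processes, irreversibility, phase-field model, viscoelasticity, wave focusing.

\section{Introduction}

Phase-field models record the deterioration of a solid in a scalar variable $\chi$, which equals $1$ in sound material and $0$ in completely damaged material \cite{FN96}. Optimal control theory for such models looks for the load that brings $\chi$ closest to a target. It does not tell us how close that is, nor which targets can be produced at all.

The main obstacle in this more basic question is irreversibility. A load that is meant to damage the interior has to pass through the outer layers, and any damage done on the way is permanent. Hence the strain must be controlled pointwise and at all times, in a medium that is being changed by the control itself.

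To state the problem, let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. We write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$.

\medskip\noindent\textbf{(RP)} \textit{Determine the profiles $\chi_T$ that can be approximated by $\chi(T)$, where}
\begin{align}
&u_{tt}-\di\big(\cc(\chi)\bC\e(u)+\mu\bC\e(u_t)\big)=0&&\text{in }Q,\label{mom}\\
&\chi_t+\zeta-\Delta\chi_t-\Delta\chi+\tfrac12\cc'(\chi)\bC\e(u):\e(u)+f'(\chi)=0&&\text{in }Q,\label{dam}\\
&\chi_t\le0,\quad\zeta\ge0,\quad\zeta\chi_t=0&&\text{in }Q,\label{irr}\\
&\big(\cc(\chi)\bC\e(u)+\mu\bC\e(u_t)\big)\nu=b,\quad\partial_\nu(\chi+\chi_t)=0&&\text{on }\Sigma,\label{bc}\\
&u(0)=u_t(0)=0,\quad\chi(0)=\chi^0&&\text{in }\Omega,\label{ic}
\end{align}
\textit{and where $T>0$ and $b\in\C B:=L^2(0,T;H^{1/2}(\Gamma;\R^n))\cap H^1(0,T;L^2(\Gamma;\R^n))$ may be chosen freely.}
\medskip

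Here $u$ is the displacement, $\e(u)$ the linearized strain, $\cc(\chi)\bC$ the stiffness and $\mu>0$ the viscosity. This is the state system of Farshbaf-Shaker and Heinemann \cite{FH15,FH16} for a body that starts at rest and carries no volume force. The irreversibility condition \eqref{irr} is not regularized.

The answer is expressed through the quantity
\[
g[\chi]:=\Delta\chi-f'(\chi).
\]
A profile is called stable if $g[\chi]\ge0$, which means that it does not evolve in an unloaded body. We assume smooth data and a simple fastest wave speed, see Section 2, and prove the following.
\begin{itemize}
\item Every smooth non-increasing path of strictly stable profiles starting at $\chi^0$ can be traced with uniform error $T^{-1/5}$ by forces that are bounded independently of $T$. This holds for large $T$ and each \emph{fixed} $\mu$ below a threshold depending on the path (Theorem \ref{thm:main}).
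\item Let $\chi^0\equiv1$ and $f'<0$ on $[0,1]$. Then the profiles with values in $[0,1]$ that can be approximately reached and held as $\mu\downarrow0$ are exactly the stable ones (Theorem \ref{thm:targets}).
\item In the same setting, no single $\mu>0$ works for all smooth strictly stable targets (Theorem \ref{thm:no}).
\end{itemize}

The control is a long train of elastic pulses. We construct pulses whose driving force touches the resistance $g[\chi]$ at one prescribed point and stays below it everywhere else, at all times. A damaged body acts as a lens and may refocus a wave. We therefore match the frequency to the viscosity, so that the pulse dies out after its first focus. Changing the intensity by a relative amount $r^2$ then affects the damage at the scale $r$, which may be arbitrarily small compared with the wavelength. A barrier argument shows that, at each point, a suitable choice between an intensity slightly above and one slightly below the threshold keeps $\chi$ in a thin tube around the path.

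We next compare with earlier work. Well-posedness in 2D and existence of optimal controls are due to \cite{FH15}. Optimality conditions for a regularization of \eqref{irr} are derived in \cite{FH16}, and for related models in \cite{Be23,NWW17}. Such conditions do not address \textbf{(RP)}. Indeed, for a body at rest the control $b=0$ gives $u=0$ and a vanishing adjoint displacement, so it satisfies the optimality system of \cite{FH16} for every target. The closest published controllability result we know is that of De Nitti and Shao \cite{DS25}, who characterize the reachable states of a one-dimensional debonding model.

Several of our ideas have precedents. Focusing of linear waves from the boundary is studied in \cite{BF02,DKL09}, and our pulses start from the parametrix of Lax \cite{La57}. Steering slowly along a path of equilibria is the strategy of Coron and Tr\'elat \cite{CT04}, although their use of a controllable linearization is not available here. Writing below the wavelength by means of a threshold is known experimentally from two-photon lithography \cite{KSTT01}.

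\medskip\noindent\textbf{Structure of the paper.}\\
Section 2 contains the assumptions and some auxiliary estimates. In Section 3 we construct the pulses (Proposition \ref{prop:focus}), study their effect on the damage law (Proposition \ref{prop:pulse}), and prove the three theorems. Section 4 lists open problems. We often use that $H^1\subset L^6$, $H^2\subset L^\infty$ and $W^{1,4}\subset L^\infty$ for $n\le3$. The letters $C$ and $c$ denote generic positive constants.

\section{Assumptions and preliminary results}

We write $v\odot\xi$ for the symmetrized tensor product and define the acoustic tensor by $A(\xi)v:=(\bC(v\odot\xi))\xi$. The following assumptions are in force throughout.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded $C^\infty$-domain.
\item[\textbf{(A2)}] $\cc\in C^{1,1}_{loc}(\R)\cap C^\infty((0,\infty))$ satisfies $\cc,\cc'\ge0$ on $\R$ and $\cc,\cc'>0$ on $(0,1]$.
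\item[\textbf{(A3)}] $\bC$ is constant, symmetric and positive definite on symmetric matrices. For every $\xi\ne0$ the largest eigenvalue $\lambda(\xi)^2$ of $A(\xi)$ is simple.
\item[\textbf{(A4)}] $f\in C^\infty(\R)$ and $f'$ is Lipschitz continuous.
\end{itemize}
Theorems \ref{thm:targets} and \ref{thm:no} concern a sound material with an elastic threshold:
\begin{itemize}
\item[\textbf{(B)}] $\chi^0\equiv1$ and $f'<0$ on $[0,1]$.
\end{itemize}
Every isotropic positive definite $\bC$ satisfies \textbf{(A3)}. The standard example for \textbf{(B)} is $f(\chi)=w_0(1-\chi)$ with $w_0>0$.

A measurable function $\chi:\Omega\to[0,1]$ is \emph{stable} if
\begin{equation}\label{stable}
\int_\Omega\chi\Delta\psi-f'(\chi)\psi\dd x\ge0\quad\text{for all }\psi\in C^\infty(\ol\Omega)\text{ with }\psi\ge0,\ \partial_\nu\psi=0.
\end{equation}
It is \emph{strictly stable} if $\chi\in C^\infty(\ol\Omega;(0,1])$, $\partial_\nu\chi=0$ and $g[\chi]>0$ on $\ol\Omega$. As in \cite{FH16}, a \emph{strong solution} satisfies \eqref{mom}--\eqref{ic} almost everywhere with
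\[
u\in H^1(0,T;H^2)\cap W^{1,\infty}(0,T;H^1)\cap H^2(0,T;L^2),\qquad\chi\in H^1(0,T;H^2).
\]
We will construct control and state together. The first lemma shows that the control, used in open loop, reproduces that state.

\begin{lemma}\label{lem:unique}
For given $b$ and $\chi^0$ there is at most one strong solution.
\end{lemma}
\begin{proof}
Let $(u,\chi)$ be the difference of two solutions, and test the difference of the equations with $(u_t,\chi_t)$. By \eqref{irr}, the contribution of $\zeta$ is non-negative. Both damage variables are bounded and both strains lie in $L^\infty(0,T;L^4)$. Hence the terms containing $\cc$, $\cc'$ or $f'$ are bounded by
\[
C\big(\|\chi\|_{H^1}+\|\e(u)\|_{L^2}\big)\big(\|\chi_t\|_{H^1}+\|\e(u_t)\|_{L^2}\big).
\]
The second factor is absorbed by the viscous terms, and the first is at most the time integral of the second. Gronwall's lemma concludes the proof.
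\end{proof}

\begin{lemma}\label{lem:elem}
\begin{itemize}
\item[(i)] If $v\in H^2(\Omega)$, $\partial_\nu v=0$ and $\Delta v>0$ a.e.\ on $\{v>0\}$, then $v\le0$.
\item[(ii)] For all $M,R_0,\delta>0$ there is $\Psi\in C_c^\infty(\R^n)$ with $\Delta\Psi\ge-\delta$ in $\R^n$ and $\Delta\Psi\ge M$ in $B(0,R_0)$. We may require either $\Psi\le0$ or $\Psi\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\int v^+\Delta v=-\int|\nabla v^+|^2$.

For (ii), take a radial test function $\ge-\delta/2$ with zero integral which is $\ge M$ on $B(0,R_0)$, non-negative inside a larger ball and non-positive outside it. By Newton's theorem it equals $\Delta\Psi$ for some $\Psi\in C_c^\infty$ with $\Psi\le0$. To obtain a non-negative function, add $\|\Psi\|_{L^\infty}\omega(\cdot/R)$, where $\omega\ge0$ is a cut-off equal to $1$ on the unit ball and $R$ is large.
\end{proof}

We embed $\ol\Omega$ isometrically in a large flat torus $\TT$. Our controls will be the tractions of waves on $\TT$ whose sources lie outside $\ol\Omega$. Fix a linear extension operator $\C E$ from $\Omega$ to $\TT$ that is bounded on all Sobolev spaces, and set
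\[
a[\chi]:=\exp\big(\C E\log\cc(\chi)\big),\qquad Lv:=\di\bC\e(v),\qquad
\C P_av:=v_{tt}-\di(a\bC\e(v))-\mu Lv_t.
\]
In the next two lemmas $a$ is independent of time and ranges over a compact set of positive functions in $C^\infty(\TT)$. The first one is uniform in $\mu\in(0,1]$ and uses the norm
\[
\|v\|_\mu:=\mu^{-n/4}\sum_{j\le4}\mu^{j/2}\|\nabla^jv\|_{L^2(\TT)}.
\]
By scaling, $\mu^{j/2}\|\nabla^jv\|_{L^\infty}\le C\|v\|_\mu$ for $j\le2$.

\begin{lemma}\label{lem:uniform}
Let $G$ be smooth and supported in a time interval of length $t_*$. Let $v$ be the solution of $\C P_av=G$ that vanishes before this interval. Then
\[
\|\e(v(t))\|_\mu\le C\sup_{t'\le t}\|G(t')\|_\mu,
\]
where $C=C(t_*)$ is independent of $t$ and of $\mu\in(0,1]$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the $L^2$-norm. The energy identity gives $\|v_t\|+\|\e(v)\|\le C\sup\|G\|$. The function $V:=\mu^2\Delta^2v$ has zero mean and solves
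\[
\C P_aV=\mu^2\Delta^2G+\sqrt\mu\,\di R,\qquad R:=\mu^{3/2}[\Delta^2,a]\bC\e(v).
\]
The commutator has order three. By Fourier series we get, for every $\delta>0$,
\[
\|R\|\le\delta\|\e(V)\|+C_\delta\|\e(v)\|,\qquad\|V_t\|^2\le\mu\|\nabla V_t\|^2+\|v_t\|^2.
\]
Test the equation with $V_t+\iota V$. For small $\iota>0$, Korn's and Poincar\'e's inequalities show that
\[
\C L:=\tfrac12\|V_t\|^2+\tfrac12\int_\TT(a+\iota\mu)\bC\e(V):\e(V)\dd x+\iota\int_\TT V_t\cdot V\dd x
\]
is equivalent to $\|V_t\|^2+\|\e(V)\|^2$. Choosing first $\iota$ and then $\delta$ small, we obtain
\[
\C L'+c\,\C L\le C\big(\|\mu^2\Delta^2G\|^2+\|v_t\|^2+\|\e(v)\|^2\big).
\]
This bounds $\|\e(V)\|$. The intermediate derivatives follow by interpolation.
\end{proof}

Let $X$ be the space of mean-free pairs in $W^{2,4}(\TT;\R^n)\times L^4(\TT;\R^n)$. For $a=0$ the equation $\C P_av=0$ defines the $C_0$-semigroup
\[
(v,w)\mapsto\big(v+(\mu L)^{-1}(e^{\mu tL}-1)w,\ e^{\mu tL}w\big)
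\]
on $X$. The elastic term is a bounded perturbation, because
\begin{equation}\label{pert}
\|\di(a\bC\e(v))\|_{L^4}\le C\|a\|_{W^{1,4}}\|v\|_{W^{2,4}}.
\end{equation}
Thus the Cauchy problem is well posed in $X$, even for $a\in C([0,T];W^{1,4})$, and its solution depends continuously on $a$.

\begin{lemma}\label{lem:decay}
For fixed $\mu>0$ there are $C,\gamma>0$ such that all solutions of $\C P_av=0$ in $X$ satisfy $\|(v,v_t)(t)\|_X\le Ce^{-\gamma t}\|(v,v_t)(0)\|_X$.
\end{lemma}
\begin{proof}
Testing with $v_t+\iota v$ for small $\iota$ gives exponential decay in $H^1\times L^2$. Following an idea of Pego \cite{Pe87}, put $q:=\mu Lv-v_t$. Then
\begin{equation}\label{pego}
q_t+\frac a\mu q=-\frac a\mu v_t-\bC\e(v)\nabla a.
\end{equation}
Hence $q$ decays exponentially in $L^2$, and so does $v$ in $H^2\subset W^{1,4}$. Next, $(\partial_t-\mu L)v_t=\di(a\bC\e(v))$, and $\|e^{\mu tL}\|_{L^2\to L^4}\le Ct^{-n/8}e^{-ct}$ on mean-free fields. Therefore $v_t$ decays exponentially in $L^4$. By \eqref{pego} the same holds for $q$, and elliptic regularity gives the decay of $v$ in $W^{2,4}$.
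\end{proof}

\section{Analysis of the reachability problem \textbf{(RP)}}

We first treat the two equations separately: the momentum balance in a frozen medium, and the damage law with a prescribed driving force. A fixed point argument then couples them. The last subsection contains the obstruction.

\subsection{Focusing of viscoelastic pulses}

\begin{proposition}[Pulses that touch the threshold at one point]\label{prop:focus}
Let $\C F\subset C^\infty(\ol\Omega)$ be a compact set of strictly stable profiles. There is $\mu_0>0$ such that for every $\mu\in(0,\mu_0]$ there are $C_0,t_*>0$ with the following property.

For all $\hat\chi\in\C F$ and $x_0\in\ol\Omega$ there are $t_0\in(0,t_*)$ and a source $F\in C_c^\infty((0,t_*)\times(\TT\setminus\ol\Omega);\R^n)$, with zero spatial mean and $|F|\le C_0$, such that the solution $U$ of $\C P_{a[\hat\chi]}U=F$ with zero initial data satisfies
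\begin{equation}\label{touch}
C_0^{-1}|x-x_0|^2\le g[\hat\chi]-\tfrac12\cc'(\hat\chi)\bC\e(U):\e(U)\le C_0\big(|x-x_0|^2+|t-t_0|^2\big)
\end{equation}
for all $t\ge0$ and $x\in\ol\Omega$.
\end{proposition}

\begin{proof}
By compactness it suffices to consider $(\hat\chi,x_0)$ in a neighborhood, independent of $\mu$, of a fixed pair $(\chi_*,x_*)$. We construct pulses that are aimed at a point $x_1\in\ol B(x_*,2\varrho)$ and arrive at time $0$. The time is shifted at the end. All estimates are uniform in $(\hat\chi,x_1)$. Put $a=a[\hat\chi]$ and $H(x,\xi)=\sqrt{a(x)}\lambda(\xi)$, and let $H_*$ be the function belonging to $\chi_*$.

\step{1}{the phase}
By \textbf{(A3)}, $\lambda$ is smooth for $\xi\ne0$. Moreover,
\[
\lambda(\xi)^2=\max_{|v|=1}\bC(v\odot\xi):(v\odot\xi)
\]
is a maximum of uniformly positive quadratic forms. Hence $\lambda$ is a norm whose square is strongly convex. In particular $H_{\xi\xi}\ge0$ has rank $n-1\ge1$, and $H_*$ is dual to a reversible Finsler metric on $\TT$.

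Follow a minimizing geodesic from $x_*$ to a point outside $\ol\Omega$, and stop shortly before its end, at $y_*\notin\ol\Omega$. Then $y_*$ is not a cut point of $x_*$. We use the standard facts that the cut relation is symmetric, that the cut locus is closed, and that the distance $\varphi$ from $y_*$ is smooth away from $y_*$ and its cut locus \cite[Ch.~8]{BCS00}. They show that $\varphi$ is a smooth solution of $H_*(x,\nabla\varphi)=1$ near a geodesic arc which is an integral curve of $\partial_\xi H_*(x,\nabla\varphi)$. We parametrize the arc by $t\in[-t_2,2\tau]$, with $\tau>0$, so that it lies outside $\ol\Omega$ for $t\in[-t_2,-t_1]$ and passes through $x_*$ at $t=0$. Here $0<t_1<t_2$.

For $\eta$ in a small ball around $0\in\R^n$ we solve
\begin{equation}\label{HJ}
S_t+H(x,\nabla S)=0,\qquad S(0,x,\eta)=\varphi(x)-\varphi(x_1)+(x-x_1)\cdot\eta
\end{equation}
by characteristics issuing from a small closed ball around $x_*$. For $\eta=0$ and $H=H_*$ these are the flow lines of the vector field above. They therefore embed the ball at each time in $[-t_2,2\tau]$, and this property is stable under small perturbations. After shrinking the neighborhoods, $S$ is smooth for $(t,x)$ in a fixed tube around the arc, and $\nabla S\neq0$.

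Put $D:=\partial_t+H_\xi(x,\nabla S)\cdot\nabla$. Differentiating \eqref{HJ} in $\eta$ yields
\[
DS_\eta=0,\qquad D\Delta_\eta S=-\operatorname{tr}\big(S_{x\eta}^TH_{\xi\xi}S_{x\eta}\big).
\]
So $S_\eta=y-x_1$, where $y$ is the foot of the characteristic through $(t,x)$. It follows that $S_{x\eta}$ is invertible, and then that $|\Delta_\eta S|\ge c|t|$. We also have $|S_\eta|\ge|x-x_1|-C|t|$, and the $\eta$-derivatives of order at least two are $O(|t|)$. With $\sigma:=|t|+|x-x_1|$ we conclude that
\[
|S_\eta|+|\Delta_\eta S|\ge c\sigma,\qquad|\partial_\eta^jS|\le C_j\sigma\quad(j\ge1).
\]

For smooth amplitudes $\alpha(t,x,\eta)$ with $(x,\eta)$-support in a fixed smaller tube, the integral $I_h\alpha:=\int e^{iS/h}\alpha\dd\eta$ therefore satisfies
\begin{equation}\label{osc}
\|I_h\alpha(t)\|_{L^2}\le Ch^{n/2}\|\alpha\|_{C^{j_0}},\qquad|I_h\alpha|\le C(1+\sigma/h)^{-1/2}\|\alpha\|_{C^{j_0}}
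\end{equation}
for some $j_0$. The first bound is H\"ormander's $L^2$-estimate for phases with $\det S_{x\eta}\ne0$ \cite[Ch.~IX, \S1.1]{St93}. The second follows, after a partition of unity, from van der Corput's lemma \cite[Ch.~VIII, \S2.2]{St93}. Indeed, the phase $(S-S|_{\eta=0})/\sigma$ is bounded in $C^3$ with respect to $\eta$, and at each point one of its derivatives of order one or two is bounded away from zero.

\step{2}{the amplitude}
Let $k\ge1$ be fixed later and define $h$ by $\mu=k^2h^2$. Constants that depend on $k$ are marked by an index. We have
\[
e^{-iS/h}\C P_a(e^{iS/h}\alpha)=h^{-2}P_0\alpha+ih^{-1}P_1\alpha+O_k(1),
\]
where, with a smooth real matrix $B$ independent of $k$,
\begin{align*}
P_0&=aA(\nabla S)-S_t^2,\\
P_1&=2S_t\partial_t-a\sum_j\partial_{\xi_j}A(\nabla S)\partial_j+B+k^2S_tA(\nabla S).
\end{align*}
The kernel of the symmetric matrix $P_0$ is spanned by a smooth unit eigenvector $\mathbf e=\mathbf e(\nabla S)$. Put $\alpha_0=\beta\mathbf e$. Since $\mathbf e\cdot\partial_{\xi_j}A\,\mathbf e=\partial_{\xi_j}\lambda^2$, the condition $\mathbf e\cdot P_1\alpha_0=0$ is a transport equation
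\[
D\beta+\big(B_0+\tfrac12k^2\lambda(\nabla S)^2\big)\beta=0
\]
with $B_0$ independent of $k$. We solve it with $\beta|_{t=0}=\beta_1(x)\beta_2(\eta)$. Here $\beta_1$ and $\beta_2\not\equiv0$ are non-negative cut-offs with small supports, and $\beta_1=1$ near $\ol B(x_*,2\varrho)$. Next we solve $P_0\alpha_1=-iP_1\alpha_0$ with $\alpha_1\perp\mathbf e$ and set
\[
U^0:=h\,\omega(t)\operatorname{Im}I_h(\alpha_0+h\alpha_1),
\]
where $\omega\in C_c^\infty((-t_2,2\tau))$ equals $1$ on $[-t_1,\tau]$.

Write $\C P_aU^0=F^0+G^0$, where $F^0$ collects the terms with derivatives of $\omega$ at negative times. Then $F^0$ is supported outside $\ol\Omega$. For $t\ge\tau$, the transport equation shows that each fixed $C^j$-norm of $\alpha_0$ and $\alpha_1$ is $O(e^{-ck^2})$. The first bound in \eqref{osc} therefore gives
\begin{equation}\label{resid}
\sup_t\|G^0\|_\mu\le Ce^{-ck^2}+C_kh,\qquad\sup_{t\le\tau}\|(h\partial_t)^jG^0\|_\mu\le C_kh\quad(j\le2),
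\end{equation}
where powers of $k$ have been absorbed in the exponential.

Since $\nabla S\ne0$, the mean of $F^0$ and its time derivatives vanish to infinite order in $h$. We remove the mean by subtracting a multiple of a fixed bump function supported outside $\ol\Omega$, and call the result $F$. Let $U$ solve $\C P_aU=F$ and vanish for $t\le-t_2$. Lemma \ref{lem:uniform}, applied to $U-U^0$, together with \eqref{osc} and \eqref{resid}, gives
\begin{equation}\label{far}
|\e(U)|\le C_k(1+\sigma/h)^{-1/2}+Ce^{-ck^2}+C_kh\qquad\text{on }\R\times\TT.
\end{equation}

\step{3}{the shape of the peak}
Lemma \ref{lem:uniform} also applies to the time derivatives of $U-U^0$. By \eqref{resid}, for fixed $k$ and $h\to0$, the function $\e(U)(ht',x_1+hx')$ converges in $C^2_{loc}$ to
\[
E(t',x')=\int\cos\vartheta(\eta)\;\mathbf e(\xi)\odot\xi\;\beta_2(\eta)\dd\eta,\qquad\vartheta(\eta):=x'\cdot\xi-t'H(x_1,\xi),
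\]
where $\xi=\nabla\varphi(x_1)+\eta$. The limit does not depend on $k$. As the support of $\beta_2$ is small,
\[
\bC E:E=\iint\cos\vartheta(\eta)\cos\vartheta(\tilde\eta)\,p(\eta,\tilde\eta)\beta_2(\eta)\beta_2(\tilde\eta)\dd\eta\dd\tilde\eta
\quad\text{with }p>0.
\]
Because $H_{\xi\xi}\ne0$, the function $\vartheta$ is constant on an open set only if $(t',x')=0$. Hence the origin is the only maximum point of $\bC E:E$. For the same reason the Hessian form at the origin, which is $-\iint(\vartheta(\eta)^2+\vartheta(\tilde\eta)^2)p\beta_2\beta_2$, is negative definite.

Extend the weight $\cc'(\hat\chi)/(2g[\hat\chi])$ to a positive function $\varpi$ on $\TT$ by applying $\exp\C E\log$. Put $\Pi:=\varpi\,\bC\e(U):\e(U)$. In view of \eqref{far} we can choose first $k$, then $R$, and then an upper bound for $h$, so that
\[
\Pi\le\tfrac12\Pi(0,x_1)\qquad\text{whenever }\sigma\ge Rh.
\]
On $\{\sigma\le Rh\}$ we use the $C^2$-convergence. For small $h$, that is for $\mu\le\mu_0$, it follows that $\Pi$ has exactly one maximum point $(\hat t,\hat x)$ in $\R\times\TT$, that $|\hat t|+|\hat x-x_1|\le Rh$, and that
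\begin{equation}\label{peak}
C_\mu^{-1}|x-\hat x|^2\le1-\frac{\Pi(t,x)}{\max\Pi}\le C_\mu\big(|x-\hat x|^2+|t-\hat t|^2\big)\qquad\text{on }\R\times\TT.
\end{equation}

\step{4}{aiming}
The pulse depends continuously on $x_1$, and so does its unique maximum point. We may assume $Rh\le\varrho$. For $x_0\in\ol B(x_*,\varrho)$, the map $x_1\mapsto x_0+x_1-\hat x(x_1)$ sends $\ol B(x_*,2\varrho)$ into itself. Brouwer's theorem provides $x_1$ with $\hat x(x_1)=x_0$. We divide $U$ and $F$ by $\sqrt{\max\Pi}$ and shift the time by $t_2$. Multiplying \eqref{peak} by $g[\hat\chi]$ gives \eqref{touch}.
\end{proof}

\subsection{Response of the damage law to a single pulse}

Let $\tilde\chi$ be a smooth reference evolution with $\partial_\nu\tilde\chi=0$, and put
\begin{equation}\label{defm}
\begin{gathered}
z=\chi-\tilde\chi,\qquad w=\chi_t,\qquad d=-\tilde\chi_t,\\
m=\tfrac12\cc'(\chi)\bC\e(u):\e(u)+f'(\chi)-\Delta\tilde\chi.
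\end{gathered}
\end{equation}
Then \eqref{dam}--\eqref{irr} become
\begin{equation}\label{zsys}
z_t=w+d,\qquad\Delta(z+w)=\zeta+w+m,\qquad w\le0\le\zeta,\qquad\zeta w=0.
\end{equation}
In this subsection $m\in C([0,\ell]\times\ol\Omega)$ is prescribed, and we solve \eqref{zsys} in
\[
Y:=\{z\in H^2(\Omega):\ \partial_\nu z=0,\ \Delta z\in L^\infty(\Omega)\}.
\]

Let $\C O(G)$ be the minimizer of $\frac12\|w\|_{H^1}^2-\langle G,w\rangle$ over $w\le0$. The map $\C O:(H^1)^*\to H^1$ is Lipschitz. For $G\in L^\infty$, the classical regularity theory of the obstacle problem \cite{Tr87} gives $w=\C O(G)\in Y$, $\|w\|_{L^\infty}\le\|G\|_{L^\infty}$ and $\Delta w=1_{\{w<0\}}(w-G)$.

Thus \eqref{zsys} is the Lipschitz ODE $z_t=\C O(\Delta z-m)+d$ in $H^1$. Its solution depends continuously on $m$. For $z(0)\in Y$ the Picard iterates are bounded in $Y$. Hence $z$ and $w$ are bounded in $Y$ and continuous on $[0,\ell]\times\ol\Omega$, and
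\begin{equation}\label{lapw}
\Delta w=1_{\{w<0\}}(w+m-\Delta z).
\end{equation}

Given $\Lambda\ge1$, $r>0$, $x_0\in\ol\Omega$ and $t_0\in[0,\ell-1]$, write $\sigma^2:=|x-x_0|^2+|t-t_0|^2$. We consider driving forces $m\ge-\Lambda$ of two types:
\begin{align}
\Lambda^{-1}r^2-\Lambda\sigma^2&\le m\le\Lambda r^2-\Lambda^{-1}|x-x_0|^2,\tag{P$_+$}\label{Pp}\\
-\Lambda r^2-\Lambda\sigma^2&\le m\le0.\tag{P$_-$}\label{Pm}
\end{align}
With $N:=r^{-19/10}$, the conditions that we want to preserve are
\begin{equation}\label{inv}
z\ge0,\qquad\Delta z-Nz\le\Lambda r^2,\qquad\Delta z+Nz\ge-\Lambda-1.
\end{equation}

\begin{proposition}[Progress without overshoot]\label{prop:pulse}
There are $K\ge1$ and $\kappa,\theta,r_0\in(0,1)$, depending only on $\Lambda$ and $\Omega$, with the following property. Let $r\le r_0$, $\delta\le r^5$ and $\ol z\in[Kr^4,(K+1)r^4]$. Assume that $0\le d\le\delta/\ell$ and $|\Delta d|\le Nd$, and that $z^0\in Y$ satisfies \eqref{inv} and $z^0+\delta\le\ol z$.

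Then one of the types \eqref{Pp}, \eqref{Pm} can be selected, independently of $m$, such that for every $m$ of this type the solution with $z(0)=z^0$ satisfies \eqref{inv} and $0\le z+w\le z\le z^0+\delta$ on $[0,\ell]$, and
\begin{equation}\label{progress}
z(\ell)\le\ol z-\kappa r^5+\delta\qquad\text{on }\ol\Omega\cap B(x_0,\theta r).
\end{equation}
\end{proposition}

\begin{proof}
Put $y:=z+w$. Clearly $y\le z\le z^0+\delta\le\ol z$. We choose $r_0$ after $K$, so that $\ol z\le r^3$ and $N\ol z\le r^2$. The constants below do not depend on $K$.

\step{1}{barriers and the choice of the type}
For $x$ in a collar of $\Gamma$ let $x^*$ be its mirror image across $\Gamma$. For $\Psi\in C_c^\infty(B(0,R))$ and $x\in\ol\Omega$ define
\[
\Psi^\sharp(x):=r^4\Psi\Big(\frac{x-x_0}r\Big)+r^4\Psi\Big(\frac{x^*-x_0}r\Big),
\]
where the second term is zero outside the collar. That term vanishes unless $\operatorname{dist}(x,\Gamma)\le Rr$, and there the differential of the reflection is orthogonal up to $O(r)$. So for small $r$ the function $\Psi^\sharp$ is smooth, is supported in $B(x_0,3Rr)$, satisfies $\partial_\nu\Psi^\sharp=0$, and
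\begin{equation}\label{sharp}
\Delta\Psi^\sharp=r^2\Big[\Delta\Psi\Big(\frac{x-x_0}r\Big)+\Delta\Psi\Big(\frac{x^*-x_0}r\Big)+O(r)\Big].
\end{equation}

By Lemma \ref{lem:elem}(ii) we fix $\Psi\ge0$, supported in some $B(0,R)$ with $R\ge1$, such that $\Delta\Psi\ge-1$ everywhere and $\Delta\Psi\ge\Lambda+2$ on the ball of radius $\sqrt{\Lambda(\Lambda+3)}$. Then \eqref{sharp} gives
\[
\Delta\Psi^\sharp\ge\Lambda r^2-\Lambda^{-1}|x-x_0|^2.
\]
If $z^0\ge\Psi^\sharp$, we select \eqref{Pp} and put $\psi:=\Psi^\sharp$. Otherwise we select \eqref{Pm} and put $\psi:=0$. In both cases $z^0\ge\psi\ge0$ and $m\le\Delta\psi$.

\step{2}{invariance}
Let $\beta(t):=\max(\psi-z(t))^+$. On the set $\{\psi-y>\beta\}$ we have $w<0$. Hence $\zeta=0$ and $\Delta(\psi-y)=\Delta\psi-m-w>0$ there. Lemma \ref{lem:elem}(i) gives $\psi-y\le\beta$. Consequently
\[
(\psi-z)_t\le z-y\le\beta-(\psi-z),
\]
so $\beta(t)\le\int_0^t\beta$ and $\beta\equiv0$. This proves $0\le y\le z$. In particular $w\ge-r^3$.

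For $k_\pm:=\Delta z\pm Nz$, we infer from \eqref{lapw} and $|\Delta d|\le Nd$ that
\begin{align*}
\partial_tk_-&\le1_{\{w<0\}}(w+m-Ny-k_-)\le1_{\{w<0\}}(\Lambda r^2-k_-),\\
\partial_tk_+&\ge1_{\{w<0\}}(w+m+Ny-k_+)\ge1_{\{w<0\}}(-\Lambda-1-k_+).
\end{align*}
For a.e.\ $x$ these are inequalities for absolutely continuous functions of $t$. They show that \eqref{inv} persists.

\step{3}{progress}
Put $\theta:=1/(10\Lambda)$. We claim that, for some $\kappa_1\in(0,1)$,
\begin{equation}\label{ybound}
y\le\ol z-\kappa_1r^4\qquad\text{for }|x-x_0|\le\theta r,\quad t_0\le t\le t_0+\theta r.
\end{equation}

\emph{Type \eqref{Pp}.} At these times $\Delta y\ge w+m\ge r^2/(4\Lambda)$ on $\Omega\cap B(x_0,6\theta r)$. Take $0\le\Theta\in C_c^\infty(B(0,2\theta))$ with $|\Delta\Theta|\le1/(16\Lambda)$ and $\Theta\ge\kappa_1>0$ on $B(0,\theta)$. On the set $\{y+\Theta^\sharp>\ol z\}$ we have $\Theta^\sharp>0$, and hence $\Delta(y+\Theta^\sharp)>0$ by \eqref{sharp}. Lemma \ref{lem:elem}(i) yields $y+\Theta^\sharp\le\ol z$, which implies \eqref{ybound}.

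\emph{Type \eqref{Pm}.} Now $z^0<\Psi^\sharp\le Cr^4$ at some point of $B(x_0,3Rr)$. Moreover $z^0\ge0$ and $\Delta z^0\le(\Lambda+1)r^2$. The weak Harnack inequality \cite[Thm.~8.18]{GT01}, in which the exponent $2$ is admissible for $n\le3$, gives
\[
r^{-n/2}\|z^0\|_{L^2(\Omega\cap B(x_0,6Rr))}\le C\Big(\inf_{\Omega\cap B(x_0,3Rr)}z^0+r^4\Big)\le Cr^4.
\]
The same bound $Cr^4$ holds for $y(t)$, since $0\le y\le z^0+r^5$. For $|t-t_0|\le r$ we have $\Delta y\ge w+m\ge-Cr^2$ on this ball. The local maximum principle \cite[Thm.~8.17]{GT01} therefore gives $y\le C_1r^4$ on $\Omega\cap B(x_0,r)$. Near $\Gamma$ both theorems are applied after flattening and even reflection. Owing to the Neumann condition, this produces uniformly elliptic inequalities in divergence form. We obtain \eqref{ybound} by setting $K:=C_1+1$.

Finally, $z_t=y-z+d$ and \eqref{ybound} show that on $B(x_0,\theta r)$
\[
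z(t_0+\theta r)\le\ol z-\kappa_1r^4(1-e^{-\theta r})+\theta r\delta/\ell.
\]
Since $z_t\le\delta/\ell$ afterwards, \eqref{progress} holds with $\kappa=\kappa_1\theta/2$.
\end{proof}

\subsection{Approximate controllability}

We now combine the two propositions to obtain the main result.

\begin{theorem}[Tracing a prescribed damage evolution]\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A4)}. Let $\ol\chi\in C^\infty([0,1]\times\ol\Omega)$ satisfy $\partial_s\ol\chi\le0$ and $\ol\chi(0)=\chi^0$, and let $\ol\chi(s)$ be strictly stable for every $s\in[0,1]$.

Then there is $\mu_0>0$ such that for each $\mu\in(0,\mu_0]$ there are $M,T_0>0$ with the following property. For every $T\ge T_0$ there is a control $b\in\C B$ with $\|b\|_{L^\infty(\Sigma)}\le M$ for which \eqref{mom}--\eqref{ic} has a unique strong solution, and
\[
\max_{0\le t\le T}\|\chi(t)-\ol\chi(t/T)\|_{C(\ol\Omega)}\le T^{-1/5},\qquad
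\|u(T)\|_{W^{2,4}}+\|u_t(T)\|_{L^4}\le T^{-1/4}.
\]
\end{theorem}

\begin{proof}
\step{1}{parameters}
For small $\iota_0>0$, the set $\C F:=\{\ol\chi(s)-\iota:\ s\in[0,1],\ \iota\in[0,\iota_0]\}$ is compact and consists of strictly stable profiles. Take $\mu_0$ from Proposition \ref{prop:focus} and fix $\mu\le\mu_0$. From now on constants may depend on $\mu$ but not on $T$, which is assumed large. Put
\[
r:=T^{-1/9},\qquad\tilde\chi(t):=\ol\chi(t/T)-T^{-1/5}\,t/T\in\C F.
\]
Then $d=-\tilde\chi_t$ satisfies $T^{-6/5}\le d\le C/T$ and $|\Delta d|\le C/T\le Cr^{-9/5}d\le Nd$.

With $\gamma$ from Lemma \ref{lem:decay}, divide $[0,T]$ into equal intervals whose length $\ell$ satisfies $3|\log r|\le\gamma\ell\le6|\log r|$. Set
\[
\delta:=\ell\max d\le Cr^9|\log r|.
\]
On each interval we solve \eqref{dam}--\eqref{irr} in $\Omega$, coupled with $\C P_{a[\chi]}u=F$ on $\TT$. The source $F$ is supported outside $\ol\Omega$.

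\step{2}{one pulse for the coupled system}
Shift the current interval to $[0,\ell]$. Suppose that $z(0)$ satisfies the hypotheses of Proposition \ref{prop:pulse} and that
\begin{equation}\label{quiet}
\|(u,u_t)(0)\|_X\le r^{9/4}.
\end{equation}
Let $x_0\in\ol\Omega$ be given. We show that the solution can be continued so that the conclusions of Proposition \ref{prop:pulse} hold, $\|(u,u_t)\|_X\le C$, and \eqref{quiet} holds again at time $\ell$.

Take $U$, $F$ and $t_0$ from Proposition \ref{prop:focus} for $\hat\chi=\tilde\chi(0)$. By Lemma \ref{lem:decay}, $\|(U,U_t)(t)\|_X\le Ce^{-\gamma t}$. Let $g_*>0$ be a lower bound for $g$ on $\C F$, and define
\begin{align*}
m_\pm&:=(1\pm r^2)\tfrac12\cc'(\hat\chi)\bC\e(U):\e(U)-g[\hat\chi],\\
\C M_\pm&:=\big\{m\in C([0,\ell]\times\ol\Omega):\ |m-m_\pm|\le g_*r^2/2\big\}.
\end{align*}
By \eqref{touch}, all elements of $\C M_\pm$ are of type (P$_\pm$), with $\Lambda$ depending only on $C_0$ and $\C F$. We use this $\Lambda$ throughout and select the sign according to Proposition \ref{prop:pulse}.

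For $m\in\C M_\pm$ let $z$ solve \eqref{zsys} and put $\chi=\tilde\chi+z$. Let $u$ solve $\C P_{a[\chi]}u=\sqrt{1\pm r^2}\,F$ with the given initial data, and let $\C T(m)$ be the last expression in \eqref{defm}. We need a fixed point of $\C T$.

Proposition \ref{prop:pulse} gives $0\le z\le Cr^4$ and $-C\le\Delta z\le Cr^2$. Since $\int_\Omega\Delta z=0$, we get $\|\Delta z\|_{L^1}\le Cr^2$, and hence $\|\Delta z\|_{L^2}\le Cr$. By elliptic regularity and the Gagliardo--Nirenberg inequality,
\[
\|z\|_{W^{1,4}}\le C\|z\|_{L^\infty}^{1/2}\|z\|_{H^2}^{1/2}\le Cr^{5/2}.
\]
The decisive point is that this is smaller than the margin $r^2$ in the definition of $\C M_\pm$. As $\|\tilde\chi(t)-\hat\chi\|_{C^2}\le r^8$, we obtain $\|a[\chi]-a[\hat\chi]\|_{W^{1,4}}\le Cr^{5/2}$.

The difference $v:=u-\sqrt{1\pm r^2}\,U$ solves
\[
\C P_{a[\hat\chi]}v=\di\big((a[\chi]-a[\hat\chi])\bC\e(u)\big).
\]
Duhamel's formula, Lemma \ref{lem:decay} and \eqref{pert} give
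\[
\|(v,v_t)(t)\|_X\le Ce^{-\gamma t}r^{9/4}+Cr^{5/2}\Big(1+\sup_{[0,\ell]}\|(v,v_t)\|_X\Big).
\]
For small $r$ the supremum is therefore at most $1$, and
\begin{equation}\label{noise}
\|(v,v_t)(t)\|_X\le Ce^{-\gamma t}r^{9/4}+Cr^{5/2}.
\end{equation}
In particular $|\e(v)|\le Cr^{9/4}$. Hence $|\C T(m)-m_\pm|\le Cr^{9/4}\le g_*r^2/2$, so $\C T$ maps $\C M_\pm$ into itself.

The map $m\mapsto z$ is continuous into $C([0,\ell];H^1)$ and bounded in $L^\infty(H^2)$, hence continuous into $C([0,\ell];W^{1,4})$. So $\C T$ is continuous. It is also compact, because $u$ is bounded in $L^\infty(W^{2,4})\cap W^{1,\infty}(L^4)$ and $z$ is bounded in $L^\infty(H^2)\cap W^{1,\infty}(L^\infty)$. Schauder's theorem provides a fixed point. Finally, \eqref{noise} and $e^{-\gamma\ell}\le r^3$ give $\|(u,u_t)(\ell)\|_X\le Cr^{5/2}\le r^{9/4}$.

\step{3}{sweeping through the body}
Cover $\ol\Omega$ by $J\le Cr^{-n}$ balls of radius $\theta r$ centered in $\ol\Omega$, and aim the pulses at their centers in cyclic order. Since $n\le3$, we have $2J\delta\le\kappa r^5$ for large $T$. Put $\ol z:=Kr^4+J\delta$.

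Suppose that \eqref{inv}, \eqref{quiet} and $z\le Kr^4$ hold at the beginning of a cycle. This is true at $t=0$, where $z$, $u$ and $u_t$ vanish. Each pulse raises $z$ by at most $\delta$, so Step 2 applies to all pulses of the cycle. By \eqref{progress}, at the end of the cycle
\[
z\le\ol z-\kappa r^5+J\delta\le Kr^4\qquad\text{on }\ol\Omega.
\]
By induction the solution exists on $[0,T]$, with $0\le z\le(K+1)T^{-4/9}$ and $\|(u,u_t)(T)\|_X\le T^{-1/4}$. This proves the two estimates of the theorem.

\step{4}{the control}
Restrict $u$ to $\Omega$ and define $b$ by \eqref{bc}. The sources vanish in $\Omega$, so \eqref{mom} holds. On $\TT$ we have
\[
(\partial_t-\mu L)u_t=G:=\di(a[\chi]\bC\e(u))+F,\qquad u_t(0)=0,
\]
where $F$ now denotes the smooth concatenated source. The field $G$ is mean-free and bounded in $L^\infty(L^4)$ independently of $T$. On mean-free fields
\[
\|\nabla e^{\mu tL}\|_{L^4\to L^\infty}\le Ct^{-1/2-n/8}e^{-ct},
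\]
which is integrable in $t$. Thus $\nabla u_t$ is bounded independently of $T$, as is $\nabla u$. Hence $|b|\le M$.

Parabolic $L^2$-regularity gives $u_t\in L^2(H^2)$. Together with $\chi\in W^{1,\infty}(H^2)$ this shows $G\in H^1(L^2)$. Since $G(0)=0$, we may differentiate in time and obtain $u\in H^2(0,T;H^2)$. Consequently $b\in H^1(0,T;H^{1/2}(\Gamma))\subset\C B$, and $(u,\chi)$ is a strong solution. It is unique by Lemma \ref{lem:unique}.
\end{proof}

\begin{theorem}[The attainable profiles]\label{thm:targets}
Assume \textbf{(A1)}--\textbf{(A4)} and \textbf{(B)}.
\begin{itemize}
\item[(i)] Every strictly stable $\chi_T$ is the end point of a path as in Theorem \ref{thm:main}. Hence, for each $\mu\le\mu_0(\chi_T)$ and all large $T$, controls bounded independently of $T$ achieve $\|\chi(T)-\chi_T\|_{C(\ol\Omega)}\le T^{-1/5}$.
\item[(ii)] A measurable $\chi_T:\Omega\to[0,1]$ is stable if and only if the following holds. For every $\epsilon>0$ and all sufficiently small $\mu>0$, depending on $\epsilon$, there are $T\ge1$, $b\in\C B$ and a strong solution with
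\begin{equation}\label{hold}
\|\chi(t)-\chi_T\|_{L^2(\Omega)}\le\epsilon\qquad\text{for all }t\in[T-1,T].
\end{equation}
For $\chi_T\in C(\ol\Omega)$ the same is true with the maximum norm.
\end{itemize}
\end{theorem}

\begin{proof}
To (i): Let $\pi$ be smooth and non-decreasing, with $\pi=0$ on $(-\infty,0]$ and $\pi=1$ on $[1,\infty)$. For $0<\iota<\min\chi_T$ put
\[
\Phi_s(y):=1-\int_y^1\pi\Big(\frac{y'-1+s}\iota\Big)\dd y',\qquad\ol\chi(s):=\Phi_s(\chi_T).
\]
This path is smooth and non-increasing. It joins $1$ to $\chi_T$ and satisfies the Neumann condition. Each $\Phi_s$ is convex with $0\le\Phi_s'\le1$, so
\[
g[\ol\chi]\ge\Phi_s'(\chi_T)\big(\Delta\chi_T-f'(\ol\chi)\big)-\big(1-\Phi_s'(\chi_T)\big)f'(\ol\chi).
\]
Wherever $\Phi_s'(\chi_T)>0$ we have $|\ol\chi-\chi_T|\le\iota$. By \textbf{(B)} and the strict stability of $\chi_T$, the right-hand side is positive for small $\iota$.

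To (ii): Suppose that \eqref{hold} holds. Multiply \eqref{dam} by a function $\psi$ as in \eqref{stable} and integrate over $\Omega\times(T-1,T)$. Since $\zeta\ge0$ and $\cc'\ge0$,
\[
\int_{T-1}^T\int_\Omega\chi\Delta\psi-f'(\chi)\psi\dd x\dd t\ge\int_\Omega\big(\chi(T)-\chi(T-1)\big)(\psi-\Delta\psi)\dd x.
\]
Letting $\epsilon\to0$ gives \eqref{stable} for $\chi_T$, regardless of the viscosities.

For the converse, by (i) and Theorem \ref{thm:main} it suffices to approximate a stable $\chi_T$ by strictly stable profiles. Let $v^\tau$ solve the Neumann problem $\partial_\tau v^\tau=g[v^\tau]$ with initial value $\chi_T$. By \eqref{stable}, $\chi_T$ is a stationary subsolution. The comparison principle gives $v^\tau\ge\chi_T$, and then $v^{\tau+\tau'}\ge v^\tau$. Thus for $\tau>0$ the function $v^\tau$ is smooth and $g[v^\tau]\ge0$. For small $\tau$ we have $0\le v^\tau\le1+C\tau$. Moreover $v^\tau\to\chi_T$ in $L^2$ as $\tau\downarrow0$, and uniformly if $\chi_T\in C(\ol\Omega)$.

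Now put $\Phi(y):=y+\iota(e^{-ky}-2e^{-k})$, where $k\ge1$ satisfies $k\min_{[0,1]}|f'|>\operatorname{Lip}f'$ and $0<\iota<1/k$. On $[0,1]$ the function $\Phi$ is convex, has positive derivative, takes values in $(0,1)$, and satisfies
\[
\Phi'(y)f'(y)-f'(\Phi(y))\ge\iota e^{-ky}\big(k|f'(y)|-\operatorname{Lip}f'\big)>0.
\]
For small $\tau$ these properties, including the positivity of the left-hand side, persist on $[0,1+C\tau]$. Then $\Delta\Phi(v^\tau)\ge\Phi'(v^\tau)f'(v^\tau)>f'(\Phi(v^\tau))$, so $\Phi(v^\tau)$ is strictly stable. We choose first $\iota$ and then $\tau$ small.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] The argument for necessity applies to any unit time interval. Hence a continuous path with values in $[0,1]$ that is a uniform limit of $s\mapsto\chi(sT)$ as $T\to\infty$ is non-increasing and consists of stable profiles. Up to smoothness and strictness, the conditions on $\ol\chi$ in Theorem \ref{thm:main} are necessary.
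\item[(ii)] Let $f(\chi)=w_0(1-\chi)$. Theorem \ref{thm:targets}(i) applies to $\chi_T=1-\beta$ for every $\beta\in C_c^\infty(\Omega;[0,1))$ with $\Delta\beta<w_0$. Such a pattern is enclosed by sound material. Theorem \ref{thm:targets}(ii) applies to the phase-field profile of an arbitrary compact crack set $S\subset\ol\Omega$. This is the minimizer of $\int_\Omega\frac12|\nabla\chi|^2+f(\chi)$ among all $\chi\le1$ with $\chi\le0$ quasi-everywhere on $S$. It is non-negative by truncation, and it is stable because downward variations are admissible.
\end{itemize}
\end{remark}

\subsection{An obstruction at fixed viscosity}

The threshold $\mu_0$ in Theorem \ref{thm:targets}(i) has to depend on the target.

\begin{theorem}\label{thm:no}
Assume \textbf{(A1)}--\textbf{(A4)} and \textbf{(B)}. Fix $\mu>0$ and concentric balls $B_\rho$ with $B_{4\rho_0}\Subset\Omega$. There are $\epsilon_0,M_0>0$, independent of $T$ and $b$, such that every strong solution satisfies
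\[
\chi(T)\ge1-\epsilon_0\ \text{ in }\Omega\quad\Longrightarrow\quad\Delta\chi(T)\le M_0\ \text{ in }B_{\rho_0}.
\]
In particular, some strictly stable $\chi_T$ has positive distance in $C(\ol\Omega)$ from the set of all final states $\chi(T)$ of strong solutions with $T>0$ and $b\in\C B$.
\end{theorem}

\begin{proof}
Let $\epsilon_0\le1/2$. By \eqref{irr}, $1-\epsilon_0\le\chi\le1$ in $Q$. Extend the solution by $u=0$ and $\chi=1$ for $t<0$. Write
\[
e=\e(u),\qquad\phi=\tfrac12\cc'(\chi)\bC e:e,\qquad[v]_{p,\rho}:=\sup_{t\le T}\|v(t)\|_{L^p(B_\rho)}.
\]
Note that $c|e|^2\le\phi\le C|e|^2$. All constants are independent of $T$, $b$ and $\epsilon_0$.

\step{1}{consequences of the damage law}
Since $\Delta\chi_t=0$ a.e.\ on $\{\chi_t=0\}$, the function $k=\Delta\chi-\chi$ satisfies $k_t=1_{\{\chi_t<0\}}(\phi+f'(\chi)-\chi-k)$. Hence, for a.e.\ $x$,
\begin{equation}\label{lapchi}
-C\le\Delta\chi\le C+\min\Big\{\sup_t\phi,\ \int_0^T\phi\dd t\Big\}.
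\end{equation}
Integrating \eqref{dam} and using $\zeta\ge0$, we find $\|e\|_{L^2(I\times\Omega)}\le C$ on every window $I=(t_1-2,t_1)$ with $t_1\le T$.

\step{2}{an interior estimate that is uniform in time}
Fix $0\le\omega\in C_c^\infty(\Omega)$, $\omega\not\equiv0$. Test \eqref{mom} with $\omega$ times a rigid motion and integrate twice over time in $I$. This shows that the $\omega$-weighted projection of $u$ onto the rigid motions is bounded in $L^2(I)$, up to an affine function of $t$. We subtract this affine function from $u$, which changes neither \eqref{mom} nor $e$ nor $Lu$. Korn's inequality then gives $\|u\|_{L^2(I;H^1)}\le C$.

Let $\rho_0\le\rho<\rho'\le4\rho_0$ and $p\in\{2,4\}$. We write $C'$ for constants of the form $C(\rho'-\rho)^{-j}$ with some fixed $j$. Solve
\[
(\partial_t-\mu L)V=\di\big(1_{B_{\rho'}}\cc(\chi)\bC e\big)\quad\text{on }I\times\R^n
\]
with zero initial value. Then $\|V\|_{L^2(I;H^1)}\le C$ and $\|V\|_{L^\infty(I;L^p)}\le C[e]_{p,\rho'}$.

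The difference $u_t-V$ solves the homogeneous parabolic system in $I\times B_{\rho'}$, and it is the time derivative of a function bounded in $L^2$. Represent it by means of a cut-off and the fundamental solution, and integrate by parts in time. This bounds $u_t-V$ and its gradient by $C'$ on $I'\times B_\rho$, where $I'=(t_1-1,t_1)$. Hence $e$ is bounded in $H^1(I';L^2(B_{3\rho_0}))$, and we obtain
\[
[e]_{2,3\rho_0}\le C,\qquad\|u_t\|_{L^\infty(I';L^p(B_\rho))}\le C'\big(1+[e]_{p,\rho'}\big).
\]

Identity \eqref{pego} holds for $u$ with $a=\cc(\chi)$. Integrating it over $I'$ gives, with a fixed $\vartheta<1$,
\[
\|Lu(t_1)\|_{L^p(B_\rho)}\le\vartheta\|Lu(t_1-1)\|_{L^p(B_\rho)}+C\big[|e||\nabla\chi|\big]_{p,\rho}+C'\big(1+[e]_{p,\rho'}\big).
\]
We iterate this back to negative times. The interior $L^p$-estimate for $L$ and Korn's inequality, used with an intermediate radius, then give
\begin{equation}\label{interior}
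[\nabla e]_{p,\rho}\le C\big[|e||\nabla\chi|\big]_{p,\rho'}+C'\big(1+[e]_{p,\rho'}\big).
\end{equation}

\step{3}{boundedness of the strain}
We use the standard iteration lemma \cite[Ch.~V, Lemma 3.1]{Gi83}: if a bounded function $Z\ge0$ satisfies $Z(\rho)\le\frac12Z(\rho')+C'$ for all $\rho<\rho'$ in an interval, then $Z\le C$ at the left end point.

Testing $\Delta\chi\ge-C$ with $(\chi-1+\epsilon_0)v^2$ gives
\[
\|v\nabla\chi\|_{L^2}\le2\epsilon_0\|\nabla v\|_{L^2}+C\|v\|_{L^2}\qquad\text{for }v\in H_0^1(\Omega).
\]
Apply this to cut-offs of $e$. Then \eqref{interior} yields $[\nabla e]_{2,\rho}\le C\epsilon_0[\nabla e]_{2,\rho'}+C'$ for $\rho'\le3\rho_0$. These quantities are finite for strong solutions. For small $\epsilon_0$ we conclude that $[\nabla e]_{2,2\rho_0}\le C$, and thus $[e]_{4,2\rho_0}\le C$.

Since $\phi\in L^\infty(L^3)$, \eqref{lapchi} gives $\chi\in L^\infty(W^{2,3})$. Hence $|e||\nabla\chi|\in L^\infty(L^4)$, and $[\nabla e]_{4,2\rho_0}$ is finite by \eqref{interior}. For $\rho'\le2\rho_0$, the interior gradient estimate for the Laplacian and \eqref{lapchi} give
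\[
[\nabla\chi]_{\infty,\rho}\le C[\Delta\chi]_{\infty,\rho'}^{1/2}+C'\le C[e]_{\infty,\rho'}+C'.
\]
Insert this in \eqref{interior} with $p=4$. By the compactness of $W^{1,4}\subset L^\infty$,
\[
[\nabla e]_{4,\rho}\le C[e]_{\infty,\rho'}+C'\le\tfrac12[\nabla e]_{4,\rho'}+C'.
\]
Therefore $[e]_{\infty,\rho_0}\le C$, and \eqref{lapchi} provides $M_0$.

For the last assertion, take $\Psi\le0$ from Lemma \ref{lem:elem}(ii) with $M=M_0+1$ and $\delta<\min_{[0,1]}|f'|$. Let $x_0$ be the center of the balls and put $\chi_T=1+r^2\Psi((\cdot-x_0)/r)$. For small $r$ this profile is strictly stable and $\chi_T\ge1-\epsilon_0/2$. It violates the inequality $\Delta\chi\le M_0$ in $B_{\rho_0}$, which is preserved under uniform limits.
\end{proof}

\section{Conclusion and perspectives}

For a sound body with an elastic threshold, and under the assumptions of Section 2, stability is the only restriction on the damage that boundary forces can approximately produce and hold, provided that the viscosity is small and enough time is available. For a smooth strictly stable target, one fixed small viscosity and one fixed pointwise bound on the forces suffice for arbitrary accuracy. The following questions remain open.
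\begin{itemize}
\item \textit{Fixed viscosity.} Theorems \ref{thm:targets} and \ref{thm:no} bound the closure of the reachable set for a given $\mu$ from inside and from outside. We do not have an exact description.
\item \textit{Cost of the control.} The exponent $1/5$ is not claimed to be optimal. The dependence of $M$ and $T_0$ on $\mu$ has not been tracked, and we give no bound on $\|b\|_{\C B}$ that is uniform in $T$.
\item \textit{Control on a part of the boundary.} Our pulses may enter and leave through any point of $\Gamma$. A traction-free part would require an analysis of reflected and surface waves.
\item \textit{Other damage laws.} Proposition \ref{prop:focus} concerns only the momentum balance. Proposition \ref{prop:pulse}, however, uses the term $-\Delta\chi_t$. Its counterpart for laws without this term, such as the one in \cite{LRR24}, is not proved here.
\end{itemize}

{\footnotesize
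\begin{thebibliography}{99}
\bibitem{BCS00} D.~Bao, S.-S.~Chern and Z.~Shen. \emph{An Introduction to Riemann--Finsler Geometry}. Springer, 2000.
\bibitem{BF02} C.~Bardos and M.~Fink. Mathematical foundations of the time reversal mirror. \emph{Asymptot. Anal.} 29 (2002), 157--182.
\bibitem{Be23} L.~Betz. Strong stationarity for the control of viscous history-dependent evolutionary VIs arising in applications. arXiv:2302.14385.
\bibitem{CT04} J.-M.~Coron and E.~Tr\'elat. Global steady-state controllability of one-dimensional semilinear heat equations. \emph{SIAM J. Control Optim.} 43 (2004), 549--569.
\bibitem{DKL09} M.~F.~Dahl, A.~Kirpichnikova and M.~Lassas. Focusing waves in unknown media by modified time reversal iteration. \emph{SIAM J. Control Optim.} 48 (2009), 839--858.
\bibitem{DS25} N.~De Nitti and A.~Shao. Controllability of a one-dimensional dynamic debonding model. arXiv:2508.19755.
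\bibitem{FH15} M.~H.~Farshbaf-Shaker and C.~Heinemann. A phase field approach for optimal boundary control of damage processes in two-dimensional viscoelastic media. \emph{Math. Models Methods Appl. Sci.} 25 (2015). arXiv:1502.02952.
\bibitem{FH16} M.~H.~Farshbaf-Shaker and C.~Heinemann. Necessary conditions of first-order for an optimal boundary control problem for viscous damage processes in 2D. arXiv:1606.05555.
\bibitem{FN96} M.~Fr\'emond and B.~Nedjar. Damage, gradient of damage and principle of virtual power. \emph{Int. J. Solids Struct.} 33 (1996), 1083--1103.
\bibitem{Gi83} M.~Giaquinta. \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press, 1983.
\bibitem{GT01} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{KSTT01} S.~Kawata, H.-B.~Sun, T.~Tanaka and K.~Takada. Finer features for functional microdevices. \emph{Nature} 412 (2001), 697--698.
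\bibitem{LRR24} R.~Lasarzik, E.~Rocca and R.~Rossi. Existence and weak-strong uniqueness for damage systems in viscoelasticity. arXiv:2409.00528.
\bibitem{La57} P.~D.~Lax. Asymptotic solutions of oscillatory initial value problems. \emph{Duke Math. J.} 24 (1957), 627--646.
\bibitem{NWW17} I.~Neitzel, T.~Wick and W.~Wollner. An optimal control problem governed by a regularized phase-field fracture propagation model. \emph{SIAM J. Control Optim.} 55 (2017), 2271--2288.
\bibitem{Pe87} R.~L.~Pego. Phase transitions in one-dimensional nonlinear viscoelasticity: admissibility and stability. \emph{Arch. Rational Mech. Anal.} 97 (1987), 353--394.
\bibitem{St93} E.~M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.
\bibitem{Tr87} G.~M.~Troianiello. \emph{Elliptic Differential Equations and Obstacle Problems}. Plenum Press, 1987.
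\end{thebibliography}}
\end{document}
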